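# Detecting Cointegration without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of cointegration between a target series and a pool of $p$ integrated regressors observed over $n$ periods. Gonzalo and Pitarakis (2025) showed that a residual-based information criterion is consistent for fixed $p$, whatever the cointegration among the regressors. We extend this conclusion to $\ln p=o(n)$ under sub-Gaussian shocks, with sparsity replaced by a bound $R$ on the $\ell_1$ norm of the cointegrating vector. We then locate the limits of detection. Let $\sigma^2$ be the variance of the equilibrium error and $\omega^2$ the long-run variance left unexplained by a spurious regression. A criterion computed from the lasso path is consistent when $32R^2\sigma^2\ln p/(\omega^4n)$ stays below and away from one. No test can improve the constant 32 when $\ln R=o(\ln p)$. With $r$-summable impulse responses, $R$ may grow like $(n/\ln p)^{r/(2r+1)}$, and for $p\ge n^5$ no test can go beyond this order. Serial correlation, feedback and cointegration among the regressors are allowed throughout.

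*Keywords:* Cointegration, Spurious Regression, Lasso, Minimax Testing.

JEL: C12, C32, C55.

## 1. Introduction

A long-run relation among trending series is recognised through its residual, which should revert to its mean (Engle and Granger (1987), Phillips and Ouliaris (1990)). This principle becomes fragile when the pool of candidate series is large, because enough unrelated trends can reproduce any given trend (Phillips (1998)). Sparsity is the usual safeguard, but many relations of interest are not sparse. An index may be tied to hundreds of prices with small weights. A synthetic control averages many donors, and its fit may also be spurious (see Liu and Xu (2026)). What is moderate in these examples is the sum of the absolute weights.

The goal of this paper is to determine when such relations can be detected. The closest earlier result is Proposition 3 of Gonzalo and Pitarakis (2025), henceforth GP. They form adaptive lasso residuals and choose between a unit root and a stationary autoregression with a penalty $c_n$. The choice is consistent if $c_n\to\infty$ and $c_n/n\to0$, even when the regressors are cointegrated with each other. Their theory holds $p$ fixed and leaves growing dimension as an open problem.

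Our first result solves that problem for any first-stage estimator with bounded $\ell_1$ norm. Under sub-Gaussian shocks the GP rule is consistent if $c_n/\ln p\to\infty$ and $c_n/n\to0$. Under the $2+\delta$ moments assumed by GP, $p$ may grow polynomially. Neither sparsity nor a restricted eigenvalue condition is needed.

The harder question is how large the coefficients and the equilibrium error may be. We show that under no cointegration every coefficient vector with $\ell_1$ norm at most $R$ leaves a residual sum of squares of at least
$$(1-o(1))\,\frac{\omega^4n^2}{32R^2\ln p},$$
simultaneously over a wide range of $R$. Comparing the lasso path with this floor gives a rule that runs in polynomial time and needs to know neither $R$ nor $\sigma$. We then prove that, for sufficiently large pools, no procedure can improve on its constant or on the order of its range of radii. Under the summability condition used by GP, that range ends at the order $(n/\ln p)^{1/3}$.

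This work belongs to the literature on high-dimensional nonstationary data. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study system-wide tests when the dimension is a fraction of the sample size. Smeekes and Wijler (2021) estimate sparse error-correction models in moderate dimension. For $p>n$, Wijler (2022) and Mei and Shi (2024) obtain restricted eigenvalue bounds and lasso rates. Chen, Liao, Mei and Shi (2026) show that cointegrated regressors can make the penalised lasso inconsistent, and they restore consistency with folded concave penalties. These single-equation results concern estimation in a sparse regression whose error is assumed stationary. We know of no earlier published result that decides whether the error is stationary when $p>n$.

Several of our tools are borrowed. Analysing $\ell_1$-constrained least squares without design conditions goes back to Greenshtein and Ritov (2004). Low-frequency trigonometric averages are used by Müller and Watson (2008), and related projections underlie the bounds of Wijler and of Mei and Shi. The constant 32 was suggested by the limit shape of Gaussian samples (Goodman (1988), Davydov (2011)), and our weights are the near-extremal sequences of Carlson's (1934) inequality. The impossibility proofs combine sparse mixture arguments (Ingster (1997), Donoho and Jin (2004)) with a second moment calculation for spiked covariances (Berthet and Rigollet (2013)).

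Section 2 sets out the model. Section 3 describes the two decision rules and states their properties, Section 4 discusses implementation, and Section 5 concludes. All proofs are in the appendix.

## 2. Theoretical Framework

We observe a target $y_t$ and regressors $x_t=(x_{1t},\dots,x_{pt})'$ for $t=1,\dots,n$. The dimension and the law of the data may depend on $n$. Hypotheses are therefore classes of sequences of laws, and a statement holds under a hypothesis if it holds along every sequence in the class.

Cointegration means that
$$y_t=\beta_0+x_t'\beta+z_t\tag{1}$$
with $z_t$ stationary. The intercept may depend on initial conditions. We write $\mathcal H_1(R_n,\sigma_n)$ for the class in which (1) holds with
$$\|\beta\|_1\le R_n,\qquad Ez_t^2\le\sigma_n^2,\qquad n^{-1}\sum_{t=1}^nz_t^2\le(1+o_p(1))\,\sigma_n^2 .$$
All $p$ coefficients may be nonzero, and the class places no restriction on the regressors.

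To describe a spurious regression, put $Y_{0t}=y_t$ and $Y_{jt}=x_{jt}$ for $j\ge1$, and let
$$\Delta Y_{jt}=\sum_{i\ge0}\psi_{ji}'e_{t-i},\qquad j=0,\dots,p,\tag{2}$$
with arbitrary initial values. The vectors $e_t$ are i.i.d. with mean zero and identity covariance, and may have any finite dimension. Their coordinates need not be independent. We impose one of two tail conditions, for all vectors $a$ and a fixed $\kappa\ge1$. Each comes with an exponent $\gamma$ and a measure $\ell_n$ of the size of the pool.

- **(G)** $E\exp(a'e_t)\le\exp(\kappa^2\|a\|^2/2)$. Here $\gamma=1/2$ and $\ell_n=\ln(p+2)$.
- **(P)** $E|a'e_t|^q\le\kappa^q\|a\|^q$ for a fixed $q>2$. Here $\gamma=\min(1/2,\,1-2/q)$ and $\ell_n=p^{4/(q\gamma)}$.

Let $\psi_j=\sum_i\psi_{ji}$, so that $\|\psi_j\|$ is the long-run standard deviation of series $j$. The long-run standard deviation of the target given the regressors is
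$$\omega_{y\cdot x}=\min_{b\in\mathbb R^p}\Big\|\psi_0-\sum_{j=1}^pb_j\psi_j\Big\|.$$
It is positive exactly when every combination $y_t-x_t'b$ retains a stochastic trend. Fix $r\ge1$, $\omega>0$ and $M\ge\max(2,\omega)$. The class $\mathcal H_0$ consists of the models (2) that satisfy the tail condition in force and
$$\max_{0\le j\le p}\sum_{i\ge0}(1+i)^r\|\psi_{ji}\|\le M,\qquad\max_{1\le j\le p}\|\psi_j\|\le1,\qquad\omega_{y\cdot x}\ge\omega.\tag{3}$$

With $r=1$, the first condition is the summability assumption of GP, imposed series by series. The second fixes the units of the regressors. The third is GP's definition of a spurious regression with a margin. Some margin is needed for uniform statements about unit roots (Faust (1996)). Nothing is assumed about the rank or conditioning of the long-run covariance of $x_t$. The regressors may share common factors, be cointegrated in any pattern, and respond to current and past shocks to $y_t$.

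## 3. Estimation and Testing

Our leading first-stage estimator is the lasso in its constrained form (Tibshirani (1996)), namely any minimiser in
$$\mathrm{RSS}(R)=\min_{b_0\in\mathbb R,\ \|b\|_1\le R}\ \sum_{t=1}^n(y_t-b_0-x_t'b)^2.\tag{4}$$

The first decision rule is that of GP. Given residuals $\hat z_t=y_t-\hat\beta_0-x_t'\hat\beta$ and a fixed lag order $k\ge0$, fit
$$\Delta\hat z_t=\mu+\phi\,\hat z_{t-1}+\sum_{i=1}^k\phi_i\Delta\hat z_{t-i}+\text{error},\qquad t=k+2,\dots,n.\tag{5}$$
Let $\bar\sigma_0^2$ and $\bar\sigma_1^2$ be the residual variances with and without the restriction $\phi=0$. Cointegration is declared when
$$\Delta IC_n=\ln(\bar\sigma_0^2/\bar\sigma_1^2)-c_n/n>0.\tag{6}$$

The second rule charges each fit for its $\ell_1$ norm. Define
$$\Lambda_n=\frac{32R_n^2\sigma_n^2\ln p}{\omega^4n},\qquad\hat\Lambda_n(R)=\frac{32R^2\,\mathrm{RSS}(R)\ln p}{\omega^4n^2},\qquad R_n^*=\Big(\frac n{\ln p}\Big)^{r/(2r+1)}.$$
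Given $\varepsilon\in(0,1)$ and constants $R_0,a_0>0$, the *path rule* declares cointegration when
$$\min_{R_0\le R\le a_0R_n^*}\hat\Lambda_n(R)\le1-\varepsilon.\tag{7}$$
On a logarithmic scale this is an information criterion, with fit $\ln\mathrm{RSS}(R)$ and penalty $2\ln R$.

### 3.1. Theoretical Properties

#### 3.1.1. Residual-based detection in growing dimension

**Proposition 1.** *Let (2) hold with (G) or (P). Suppose that, for a fixed $\underline\sigma>0$,*
$$\max_{0\le j\le p}\sum_{i\ge0}\|\psi_{ji}\|\le M,\qquad\min_b\Big\|\psi_{00}-\sum_{j=1}^pb_j\psi_{j0}\Big\|\ge\underline\sigma.\tag{8}$$
*Let $\hat\beta$ be any estimator with $\|\hat\beta\|_1=O_p(1)$, and assume $c_n/\ell_n\to\infty$ and $c_n/n\to0$.*

*(i) If $\sum_t\hat z_t^2=o_p(n^2/c_n)$, then $P(\Delta IC_n>0)\to1$. In particular, for fixed $R$ this holds for the estimator (4) under $\mathcal H_1(R,\sigma_n)$ whenever $c_n\sigma_n^2=o(n)$.*

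*(ii) Under $\mathcal H_0$, $n\ln(\bar\sigma_0^2/\bar\sigma_1^2)=O_p(\ell_n)$ and $P(\Delta IC_n<0)\to1$.*

The second condition in (8) says that the current shock to $y_t$ is not an exact combination of the current shocks to $x_t$. It holds in the model of GP when their innovation covariance is nonsingular.

**Remark 1.** For fixed $p$, condition (P) with $q=2+\delta$ is the moment assumption of GP, and our requirements on $c_n$ reduce to theirs. The same moments, with $\delta\le2$, now allow $p=o(n^{\delta/4})$, while (G) allows $\ln p=o(n)$. Their least squares weights are unavailable when $p>n$, but the proposition covers any adaptive, capped or cross-validated estimator that meets its two conditions on norm and fit. Part (i) also covers near unit roots. For an AR(1) error with root $\rho_n\uparrow1$ and fixed innovation variance it requires $n(1-\rho_n)/c_n\to\infty$.

#### 3.1.2. The floor on spurious fit and the path rule

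From here on (G) is in force and $\ln p=o(n)$.

**Proposition 2.** *Suppose $\ln\ln n=o(\ln p)$. For each $\varepsilon\in(0,1)$ there are $R_0,a_0>0$, depending only on $(\varepsilon,r,M,\kappa,\omega)$, with the following properties.*

*(i) Under $\mathcal H_0$, with probability tending to one,*
$$\mathrm{RSS}(R)>(1-\varepsilon)\frac{\omega^4n^2}{32R^2\ln p}\qquad\text{for all }R\in[R_0,\,a_0R_n^*].\tag{9}$$
*Hence the path rule declares cointegration with probability tending to zero.*

*(ii) Under $\mathcal H_1(R_n,\sigma_n)$, with $R_0\le R_n\le a_0R_n^*$ and $\limsup\Lambda_n<1-\varepsilon$, the path rule declares cointegration with probability tending to one.*

*If $\mathcal H_0$ is restricted to Gaussian shocks, $R_0$ may be any positive constant.*

The rule does not require the lasso to estimate $\beta$, which need not be identified. It uses only the value of the programme (4).

#### 3.1.3. The limits of detection

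Call $\mathcal H_0$ and $\mathcal H_1(R_n,\sigma_n)$ *indistinguishable* if some sequence of laws in $\mathcal H_0$ has vanishing total variation distance from a sequence of finite mixtures of laws in $\mathcal H_1(R_n,\sigma_n)$. In that case the two worst-case error probabilities of any test sum to at least $1-o(1)$.

**Proposition 3.** *Let $p\to\infty$ and $\liminf R_n>0$. The classes $\mathcal H_0$ and $\mathcal H_1(R_n,\sigma_n)$ are indistinguishable, already within Gaussian models, in each of the following cases.*

*(i) $R_n^2\ln p=o(n)$, $\ln R_n=o(\ln p)$ and $\liminf\Lambda_n>1$.*

*(ii) $R_n^2\ln p=o(n)$, $p\ge n^5$ and $\liminf\Lambda_n>20$.*

*(iii) $p\ge n^5$, $\liminf\sigma_n>0$ and $R_n\ge a_1R_n^*$, where $a_1$ depends only on $(r,\omega)$.*

*In (i) and (ii) the null law consists of independent Gaussian random walks, with innovation variance $\omega^2$ for $y_t$ and one for each regressor. In (iii) the equilibrium error is white noise.*

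**Corollary 1.** *(i) Suppose $\ln\ln n=o(\ln p)$, $R_n\to\infty$, $R_n=o(R_n^*)$ and $\ln R_n=o(\ln p)$. If $\limsup\Lambda_n<1$, the path rule with small enough $\varepsilon$ is consistent. If $\liminf\Lambda_n>1$, no test is consistent. For the independent random walks of Proposition 3 the floor is attained:*
$$\mathrm{RSS}(R_n)=(1+o_p(1))\frac{\omega^4n^2}{32R_n^2\ln p}.$$
*With Gaussian shocks these statements also hold for fixed $R_n=R>0$.*

*(ii) Suppose $p\ge n^5$ and $1\le\sigma_n^2=o(n/\ln p)$. The largest radius at which consistent detection is possible has exact order*
$$\min\Big\{\frac1{\sigma_n}\Big(\frac n{\ln p}\Big)^{1/2},\ \Big(\frac n{\ln p}\Big)^{r/(2r+1)}\Big\},$$
*and the path rule attains this order.*

**Remark 2.** The following heuristic explains the constant. Apply a two-sided exponential smoother with rate $\theta$ to the random walk $y_t$. The smoothing error has variance about $\omega^2/(4\theta)$, and the squared increments of the smoothed path sum to about $\omega^2n\theta/4$. The product is $\omega^4n/16$ for every $\theta$. Combinations of $p$ unrelated walks with $\ell_1$ norm $R$ can imitate smooth paths whose squared increments sum to $2R^2\ln p$. The boundary is thus $2R^2\ln p\cdot\sigma^2=\omega^4n/16$.

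**Remark 3.** The ceiling $R_n^*$ has a different origin. A cointegrated pair of regressors may carry a small transitory response to the shocks of $y_t$. Large coefficients on that pair remove all but the slowest movements of $y_t$, and the rest of the pool imitates what remains. Cointegration among the regressors is therefore harmless for bounded coefficients, as GP found, but it can defeat every test once the coefficients are large. The exponent $r/(2r+1)$ is the one familiar from spectral density estimation (Parzen (1957)).

## 4. Implementation

***Computation.*** Programme (4) is a convex quadratic programme. The minimum in (7) can be taken over a geometric grid with ratio $1+1/\ln n$ that includes the upper endpoint. This changes the minimum by a factor $1+o(1)$ and requires $O(\ln^2n)$ lasso fits. A solver stopped at any feasible point overstates $\mathrm{RSS}(R)$, so it preserves Proposition 2(i).

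***Range of radii.*** The constants $R_0$ and $a_0$ need not be known. Replacing them by a slowly diverging and a slowly vanishing sequence preserves Proposition 2 on the resulting range. The choice $r=1$ is valid for every class considered here.

***Scale.*** The sharp constant refers to a stated margin $\omega$ and to the units fixed in (3). If no margin is available, using a sequence $\omega_n\downarrow0$ in $\hat\Lambda_n$ controls false detections for every fixed $\omega$. The cost is a factor $(\omega/\omega_n)^4$ in the detection condition. Rule (6) does not use $\omega$.

***Penalty and lag length.*** Under (G) with $p$ polynomial in $n$, the choice $c_n=\ln n\,\ln(p+2)$ satisfies Proposition 1. Since that result holds for each fixed $k$, it also holds for any data-based choice of $k$ below a fixed bound.

## 5. Summary and Conclusions

Residual-based detection of cointegration remains consistent with nearly exponentially many regressors, without sparsity and whatever the cointegration among them. A rule based on the lasso path attains the exact detection boundary over $\ell_1$ balls when $\ln R=o(\ln p)$, and the optimal order when $p\ge n^5$.

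The results are asymptotic, and we have not studied finite-sample performance. Optimality refers to the classes of Section 2, so narrower alternatives may admit better constants. We have not determined the exact constant when $R$ is a power of $p$, nor whether the ceiling $R_n^*$ can be exceeded in pools smaller than $n^5$. We make no optimality claim for the growth rate allowed under (P).

## APPENDIX: PROOFS

**Notation.** The constants $c,C>0$ depend only on fixed quantities and may change from line to line. We write $\ell=\ell_n$. For independent centred $X_1,\dots,X_N$ we use three standard inequalities.

- For $1\le d\le2$, $E|\sum X_m|^d\le2\sum E|X_m|^d$ (von Bahr and Esseen (1965)).
- For $d\ge2$, $\|\sum X_m\|_{L^d}^2\le C_d\sum\|X_m\|_{L^d}^2$ (Marcinkiewicz–Zygmund and Minkowski).
- If $E\exp(|X_m|/a)\le2$ for all $m$, then $\|\sum X_m\|_{L^d}\le Ca(\sqrt{Nd}+d)$ for $d\ge2$ (Bernstein).

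**Preliminary Lemmas.** Divide time into blocks of length $h\ge1$. A *block filter* is a sequence $X_m=\sum_{u\le h}a_u'e_{(m-1)h+u}$ with deterministic coefficients. Its norm is
$$|X|_*=\sum_{i\ge0}\Big(\sum_{u=1}^h\|a_{u-ih}\|^2\Big)^{1/2}\ \ge\ \|X_m\|_{L^2}.$$

**Lemma A1 (Maximal inequalities).** *(1) The largest absolute value among $O(p^2)$ linear forms in $(e_t)$, each of variance at most one, has expectation $O(\sqrt\ell)$.*

*(2) For block filters $X,\tilde X$, let $S=\sum_{m=1}^N(X_m\tilde X_m-EX_m\tilde X_m)$. Under (G), $\|S\|_{L^d}\le C|X|_*|\tilde X|_*(\sqrt{Nd}+d)$ for all $d\ge2$. Under (P), $\|S\|_{L^{q/2}}\le C|X|_*|\tilde X|_*N^{1-\gamma}$.*

*(3) For $O(p^2)$ pairs of block filters with bounded norms, and $N\ge\ell$, we have $E\max|S|/N\le C(\ell/N)^\gamma$.*

*Proof.* (1) Under (G), independence makes each form sub-Gaussian with parameter $\kappa$. Under (P), each has bounded $L^q$ norm by the Marcinkiewicz–Zygmund inequality, and $p^{2/q}\le\sqrt\ell$.

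(2) Write $X_m=\sum_iX_m^{(i)}$, where $X_m^{(i)}$ involves block $m-i$ only, and do the same for $\tilde X$. If $i=i'$, the products $X_m^{(i)}\tilde X_m^{(i')}$ are independent over $m$. If $i\ne i'$, two such products share a block only when their indices differ by $|i-i'|$. Splitting by the parity of $\lfloor m/|i-i'|\rfloor$ then gives two independent families.

After division by the standard deviations of its two factors, each product is uniformly sub-exponential under (G) and bounded in $L^{q/2}$ under (P). Apply the inequalities above to each family, and sum over $(i,i')$ by Minkowski's inequality.

(3) Use $E\max|S|\le(Cp^2)^{1/d}\max\|S\|_{L^d}$, with $d=2\ell$ under (G) and $d=q/2$ under (P). ∎

For $1\le l<h$, let $f_l(t)=\sqrt{2/h}\,\sin(\pi l(t-1)/h)$ for $1\le t\le h$, and $f_l(t)=0$ otherwise. These windows are orthonormal. For a series $w$, put
$$U_{ml}(w)=\sum_tf_l(t)\,\Delta w_{(m-1)h+t},\qquad\mathbf e_{ml}=\sum_tf_l(t)\,e_{(m-1)h+t}.$$
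Under $\mathcal H_0$, let $\nu$ be the unit vector along the component of $\psi_0$ orthogonal to $\psi_1,\dots,\psi_p$. Then
$$\nu'\psi_0\ge\omega,\qquad\nu'\psi_j=0\quad(j\ge1).$$
Set $E_{ml}=\nu'\mathbf e_{ml}$, which has unit variance.

**Lemma A2 (Block transforms).** *(1) For any series $w$, any constant $\bar w$ and any $L<h$,*
$$\sum_{m\le N}\sum_{l\le L}\Big(\frac h{\pi l}\Big)^2U_{ml}(w)^2\le\sum_{t=1}^{Nh}(w_t-\bar w)^2.$$

*(2) Under $\mathcal H_0$, $U_{ml}(Y_j)=\psi_j'\mathbf e_{ml}+D_{jml}$, where $(D_{jml})_m$ is a block filter of norm at most $\sqrt3\,\pi lM/h$. Moreover*
$$E[E_{ml}D_{jml}]=\sum_{i\ge0}\nu'\psi_{ji}\,\big\{\langle f_l,f_l(\cdot+i)\rangle-1\big\}.\tag{10}$$

*Proof.* For $1\le t\le h$ we have $f_l(t+1)-f_l(t)=2\sin(\pi l/2h)\chi_l(t)$, where $\chi_l(t)=\sqrt{2/h}\cos(\pi l(t-\frac12)/h)$. The difference vanishes for other $t$. The $\chi_l$ are orthonormal and orthogonal to constants. Since $f_l(1)=f_l(h+1)=0$, summation by parts gives
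$$|U_{ml}(w)|\le\frac{\pi l}h\Big|\sum_{t=1}^h\chi_l(t)(w_{(m-1)h+t}-\bar w)\Big|.$$
Bessel's inequality in each block proves (1).

Substituting (2) gives
$$D_{jml}=\sum_{i\ge0}\psi_{ji}'\sum_u\{f_l(u+i)-f_l(u)\}\,e_{(m-1)h+u}.$$
The sequence $f_l(\cdot+i)-f_l$ has Euclidean norm at most $\pi li/h$, and its support meets at most three blocks. The norm bound follows from (3). Taking the covariance with $E_{ml}$ gives (10). ∎

**Lemma A3 (Weights).** *For each $\delta\in(0,1)$ there are real numbers $\alpha_1,\dots,\alpha_L$ for which $A_0=\sum\alpha_l^2$, $A_1=\sum\alpha_l$ and $A_2=\sum l^2\alpha_l^2$ satisfy*
$$A_1>0,\qquad A_1^4\ge(1-\delta)\pi^2A_0A_2,$$
*and for which, for all $h>L$ and $i\ge0$,*
$$\Big|\sum_l\alpha_l\big\{\langle f_l,f_l(\cdot+i)\rangle-1\big\}\Big|\le C(i/h)^r.\tag{11}$$

*Proof.* Start from $\alpha_l=(1+l^2/b^2)^{-1}$ for $l\le b^2$. As the integer $b$ grows, Riemann sums give $A_1\sim\pi b/2$, $A_0\sim\pi b/4$ and $A_2\sim\pi b^3/4$. Hence $A_1^4/(A_0A_2)\to\pi^2$. Fix $b$ so that this ratio exceeds $(1-\delta/2)\pi^2$.

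Let $J=\lfloor r/2\rfloor$. If $J\ge1$, add weights at $l=b',2b',\dots,Jb'$, with $b'>b^2$, so that $\sum_l\alpha_ll^{2j}=0$ for $j=1,\dots,J$. This Vandermonde system has a solution of size $O(b'^{-2})$. It changes each of $A_0,A_1,A_2$ by $O(b'^{-2})$, so a large $b'$ preserves the required inequalities. By Taylor's theorem, $\mathcal K(x)=\sum_l\alpha_l\{\cos(\pi lx)-1\}$ now satisfies $|\mathcal K(x)|\le C|x|^{2J+2}\le C|x|^r$ on $[-1,1]$.

For $0\le i\le h$, the product formula for sines and the identity $\sum_{t=0}^{h-1}\cos(\pi l(2t+i)/h)=0$ give
$$\langle f_l,f_l(\cdot+i)\rangle=\Big(1-\frac ih\Big)\cos\frac{\pi li}h+\frac1h\sum_{v=1}^i\cos\frac{\pi l(i-2v)}h.$$
The sum in (11) is therefore a convex combination of values $\mathcal K(x)$ with $|x|\le i/h$. For $i>h$ its absolute value is $A_1$. ∎

The last lemma hides a cointegrating relation in a matrix of Gaussian increments. Let $\eta$ be a random sequence and let $\mu=\mu(\eta)\in\mathbb R^n$. Let $\vartheta\in(0,1]$, and let $s\ge n\vartheta$ be an integer with $s\to\infty$. For $p'\in\{p,p-2\}$, put
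$$s_1=\lceil s\ln s\rceil,\qquad K=ss_1,\qquad Q=\lfloor p'/K\rfloor.$$
Let $w_t$ be a stationary Gaussian AR(1) process with root $1-\vartheta$ and innovation variance $(1-\vartheta/2)^2$. Its variance is at most $1/(2\vartheta)$. Write $\Delta w=(\Delta w_1,\dots,\Delta w_n)'$.

Build an $n\times p'$ matrix $Z$ as follows, with $\eta$, $w$ and all draws mutually independent.

1. Split $\{1,\dots,K\}$ into $s$ batches of size $s_1$, and form $\mathcal S$ by drawing one index uniformly from each batch. Draw $\xi_1,\dots,\xi_K$ from $N(0,I_n)$. Put $\xi_i^*=\xi_i-s^{-1}\sum_{j\in\mathcal S}\xi_j+\Delta w/\sqrt s$ for $i\in\mathcal S$, and $\xi_i^*=\xi_i$ otherwise.
2. Take $K$ disjoint groups of $Q$ columns. Draw a column $J_i$ uniformly from group $i$ and set it equal to $\xi_i^*+\mu$. Draw all other columns from $N(0,I_n)$.

By construction,
$$s^{-1}\sum_{i\in\mathcal S}Z_{\cdot J_i}=\mu+\Delta w/\sqrt s.\tag{12}$$

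**Lemma A4 (Hiding a relation).** *Let $Z^0$ have i.i.d. standard normal entries and be independent of $\eta$. The total variation distance between $(\eta,Z)$ and $(\eta,Z^0)$ tends to zero in either of two cases:*

*(a) $\ln s=o(\ln p)$ and $P(\|\mu\|^2\le\lambda\ln p)\to1$ for some fixed $\lambda<2$;*

*(b) $s\le p^{1/5}$ and $P(\|\mu\|^2\le\frac1{10}\ln p)\to1$.*

*Proof. Step 1: replacing $\xi^*$ by $\xi$.* Let $H$ be the covariance matrix of $\Delta w$. The squared gain of $\Delta w$ at frequency $x$, relative to unit white noise, is
$$\frac{(1-\vartheta/2)^2d}{\vartheta^2+(1-\vartheta)d},\qquad d=2-2\cos x\in[0,4].$$
This increases in $d$ and equals one at $d=4$, so $H\preceq I$. Each one-step prediction variance of $\Delta w$ is at least $(1-\vartheta/2)^2$. Hence $(\det H)^{-1/2}\le(1-\vartheta/2)^{-n}\le e^{n\vartheta}$.

Given $\mathcal S$, the vector $\xi^*$ is centred Gaussian with covariance $I-uu'\otimes(I-H)$, where $u=\mathbf 1_{\mathcal S}/\sqrt s$. Let $\mathcal L_{\mathcal S}$ be its density relative to $N(0,I)$. For covariances $I-B_1$ and $I-B_2$ with $0\preceq B_1,B_2\prec I$, Gaussian integration shows that the product of the two relative densities has mean $\det(I-B_1B_2)^{-1/2}$ under $N(0,I)$. With $\tau=|\mathcal S\cap\mathcal S'|/s$, this gives
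$$E\,\mathcal L_{\mathcal S}\mathcal L_{\mathcal S'}=\det\{I-\tau^2(I-H)^2\}^{-1/2}\le(\det H)^{-\tau/2}\le e^{n\vartheta\tau}.$$
Here we used $1-\tau^2b^2\ge1-\tau b\ge(1-b)^\tau$ for $b\in[0,1)$.

For independent $\mathcal S$ and $\mathcal S'$, the overlap is binomial with parameters $(s,1/s_1)$. Since $n\vartheta\le s$, the $\chi^2$ divergence of the law of $\xi^*$ from that of $\xi$ is at most $\{1+(e-1)/s_1\}^s-1$, which tends to zero. The second step of the construction uses $\xi^*$ but not $\mathcal S$. We may therefore replace $\xi^*$ by $\xi$ at a vanishing cost in total variation.

*Step 2: removing the shifts.* After this replacement the $K$ groups are independent given $\eta$. The density of one group relative to $Z^0$ is
$$\mathcal L=Q^{-1}\sum_{j=1}^Q\exp(\mu'Z^0_{\cdot j}-\|\mu\|^2/2).$$

In case (a), $\ln K=o(\ln Q)$ and $\ln Q\sim\ln p$. Thus, for some fixed $\delta\in(0,1)$, we have $\|\mu\|^2\le2(1-\delta)\ln Q$ with probability tending to one. On that event the von Bahr–Esseen inequality gives
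$$E\big[|\mathcal L-1|^{1+\delta}\mid\eta\big]\le4Q^{-\delta}e^{\delta(1+\delta)\|\mu\|^2/2}\le4Q^{-\delta^3}.$$
Summing over groups, the conditional total variation distance is at most $4KQ^{-\delta^3/2}\to0$.

In case (b), on the stated event, the conditional $\chi^2$ divergence over all groups is at most $\exp(Ke^{\|\mu\|^2}/Q)-1$. This vanishes because $K/Q\le Cp^{-1/5}\ln^2p$ and $e^{\|\mu\|^2}\le p^{1/10}$. ∎

**Proof of Proposition 1.** Put $a=(1,-\hat\beta')'$. It suffices to work on the event $\|a\|_1\le A$ for an arbitrary fixed $A$. Note that $\ell=o(n)$.

Let $n'=n-k-1$. Unless indicated otherwise, sums run over $t=k+2,\dots,n$. Let $\zeta_t$ be $\hat z_t$ minus the constant that makes $\sum\zeta_{t-1}=0$. Define
$$V=\sum\zeta_{t-1}^2,\qquad B=\max\{\zeta_t^2:\ 1\le t\le k+1\ \text{ or }\ n-k\le t\le n\},$$
and put $\varrho^2=1-\bar\sigma_1^2/\bar\sigma_0^2$.

*Step 1: the differences.* Let $\hat\Gamma$ be the sample covariance matrix of $d_t=(\Delta\zeta_t,\dots,\Delta\zeta_{t-k})'$. For nonrandom $a$, let $\Gamma(a)$ be its population counterpart. Lemma A1(3) with $h=1$ controls the sample second moments of all pairs of lagged $\Delta Y_j$, and Lemma A1(1) controls their sample means. Hence $\hat\Gamma-\Gamma(a)=o_p(1)$ uniformly over $\|a\|_1\le A$, and $\sum\|d_t\|^2=O_p(n)$.

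By (8), the eigenvalues of $\Gamma(a)$ are at most $A^2M^2$. Also, every one-step prediction variance of $a'\Delta Y_t$ is at least $\underline\sigma^2$, so $\det\Gamma(a)\ge\underline\sigma^{2(k+1)}$. It follows that
$$P(\lambda_{\min}(\hat\Gamma)\ge c)\to1.\tag{13}$$

*Step 2: the endpoints.* Let $1\le u\le n'$, and let $t$ be a date in the definition of $B$. Let $I_u$ be the first $u$ dates of $\{k+1,\dots,n-1\}$ if $t\le k+1$, and the last $u$ dates otherwise. Then
$$\zeta_t=u^{-1}\sum_{v\in I_u}\zeta_v+\sum_ja_j\,u^{-1}\sum_{v\in I_u}(Y_{jt}-Y_{jv}).$$
The first term is at most $\sqrt{V/u}$ in absolute value, and it is zero when $u=n'$. Each average in the second term is a linear form with variance at most $M^2(u+k+1)$. By Lemma A1(1),
$$B\le2V/u+u\,O_p(\ell),\tag{14}$$
uniformly over any deterministic set of $O(1+\ln\ell)$ values of $u$. The term $2V/u$ can be dropped when $u=n'$.

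*Part (i).* We have $V\le\sum_{t=1}^n\hat z_t^2=o_p(n^2/c_n)$. Taking $u=\lceil n/c_n\rceil$ in (14) gives $B=o_p(n)$.

Let $\hat\phi=(\hat\phi_1,\dots,\hat\phi_k)'$ and $\hat u_t$ be the slopes and residuals of the restricted regression, and put $S_0=\sum\hat u_t^2$. By (13), with probability tending to one,
$$S_0\ge cn(1+\|\hat\phi\|^2).\tag{15}$$
Put $w_t=\zeta_t-\sum_i\hat\phi_i\zeta_{t-i}$ and $\hat\phi(1)=1-\sum_i\hat\phi_i$, and let $\bar w$ be the sample mean of $w_{t-1}$.

The residual $\hat u_t$ equals $\Delta w_t$ minus a constant. It is orthogonal to constants and to $\Delta\zeta_{t-1},\dots,\Delta\zeta_{t-k}$, and the span of these lags contains $w_{t-1}-\hat\phi(1)\zeta_{t-1}$. Therefore
$$\begin{aligned}\hat\phi(1)\sum\hat u_t\zeta_{t-1}&=\sum\Delta w_t\,(w_{t-1}-\bar w)\\&=\tfrac12\Big\{(w_n-\bar w)^2-(w_{k+1}-\bar w)^2-\sum(\Delta w_t)^2\Big\}\le\tfrac12\{(w_n-\bar w)^2-S_0\}.\end{aligned}$$
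Because $\sum\zeta_{t-1}=0$, both $w_n$ and $\bar w$ involve only endpoint values of $\zeta$. Thus $(w_n-\bar w)^2\le C(1+\|\hat\phi\|^2)B=o_p(S_0)$.

With probability tending to one, then, $|\hat\phi(1)\sum\hat u_t\zeta_{t-1}|\ge S_0/4$. By (15), $\hat\phi(1)^2\le CS_0/n$. Consequently
$$n\ln(\bar\sigma_0^2/\bar\sigma_1^2)\ge n\varrho^2\ge\frac{n(\sum\hat u_t\zeta_{t-1})^2}{S_0V}\ge\frac{cn^2}V,$$
which exceeds $c_n$ with probability tending to one. The particular case follows from $\mathrm{RSS}(R)\le\sum_{t=1}^nz_t^2$.

*Part (ii).* We first bound $V$ from below. Fix $\delta>0$. Starting at date $k+1$, form $N=\lceil N_0\ell\rceil$ blocks of length $h=\lfloor n'/N\rfloor$, and note that $h\to\infty$. By Lemmas A1(3) and A2(2),
$$E\max_{0\le j\le p}\Big|N^{-1}\sum_mE_{m1}U_{m1}(Y_j)-\nu'\psi_j\Big|\le C(N_0^{-\gamma}+h^{-1}).$$
Also $\sum_ja_j\nu'\psi_j\ge\omega$. Choose $N_0$ large. By Markov's inequality, outside an event of probability $2\delta+o(1)$,
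$$\sum_mE_{m1}U_{m1}(\zeta)\ge N\omega/2,\qquad\sum_mE_{m1}^2\le N/\delta.$$
The Cauchy–Schwarz inequality and Lemma A2(1) then give $V\ge\delta\omega^2Nh^2/(4\pi^2)$. Hence
$$n^2/V=O_p(\ell).\tag{16}$$

Next apply (14) to the values $u=\min(n',\lceil2^in'/\ell\rceil)$, $0\le i\le\lceil\log_2\ell\rceil$. If $V\le n'^2\ell$, take the smallest such $u$ with $u\ge\sqrt{V/\ell}$. It satisfies $u\le2\sqrt{V/\ell}+2n/\ell$. If $V>n'^2\ell$, take $u=n'$. In both cases $B=O_p(n+\sqrt{V\ell})$.

For $0\le i\le k$, write $\zeta_{t-1}=\zeta_{t-i-1}+\sum_{v=1}^i\Delta\zeta_{t-v}$. The identity
$$2\sum\zeta_{t-i-1}\Delta\zeta_{t-i}=\zeta_{n-i}^2-\zeta_{k+1-i}^2-\sum(\Delta\zeta_{t-i})^2$$
shows that $\|\sum\zeta_{t-1}d_t\|=O_p(n+B)$.

Now $\varrho^2$ is the squared partial correlation of $\zeta_{t-1}$ and $\Delta\zeta_t$, given a constant and the lagged differences. It is therefore at most the coefficient of determination from regressing $\zeta_{t-1}$ on a constant and $d_t$. By (13) and (16),
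$$n\varrho^2=O_p\{(n+B)^2/V\}=O_p(n^2/V+\ell)=O_p(\ell).$$
Since $\ell=o(n)$, we conclude that $-n\ln(1-\varrho^2)=O_p(\ell)=o_p(c_n)$. ∎

**Proof of Proposition 2.** Part (ii) follows from $\mathrm{RSS}(R_n)\le\sum_tz_t^2\le(1+o_p(1))n\sigma_n^2$.

For part (i), we construct a linear functional that is large on $y$, small on every regressor, and controlled by the residual sum of squares. Fix $\delta\in(0,1/4)$ and take the weights of Lemma A3. For $R\in[R_0,2a_0R_n^*]$, put
$$N=\Big\lceil\frac{8A_0R^2\ln p}{\omega^2A_1^2}\Big\rceil,\qquad h=\lfloor n/N\rfloor,\qquad T(w)=\sum_{m\le N}\sum_{l\le L}\alpha_lE_{ml}U_{ml}(w).$$
Uniformly over this range, $N\to\infty$ and $h\to\infty$. For large $n$,
$$h^{-r}\sqrt{N/\ln p}\le CR^{2r+1}(\ln p/n)^r\le Ca_0^{2r+1}.\tag{17}$$

*Step 1: the target.* By (3), (10) and (11), $ET(y)=N\{A_1\nu'\psi_0+O(h^{-r})\}$. By Lemma A1(2) with $d=2$, both $T(y)$ and $\sum_mE_{ml}^2$ have variance $O(N)$. Hence, outside an event of probability $C/N$,
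$$T(y)\ge(1-\delta)\omega A_1N,\qquad\max_{l\le L}\sum_mE_{ml}^2\le(1+\delta)N.\tag{18}$$

*Step 2: the regressors.* For $j\ge1$ write
$$T(x_j)=\sum_mW_{jm}+\sum_{m,l}\alpha_lE_{ml}D_{jml},\qquad W_{jm}=\sum_l\alpha_lE_{ml}\,\psi_j'\mathbf e_{ml}.$$
Put $b_N=\sqrt{2A_0N\ln p}$.

By (10), (11) and (17), the mean of the second sum is at most $CNh^{-r}\le Ca_0^{2r+1}b_N$ in absolute value. Apply Lemma A1(2) with $d=2\ln p$, together with Markov's inequality. Outside an event of probability $p^{-2}$, this sum differs from its mean by at most $Ch^{-1}(\sqrt{N\ln p}+\ln p)=o(b_N)$. For small $a_0$ and large $n$ it is therefore at most $\delta b_N$ in absolute value.

The $W_{jm}$ are i.i.d. over $m$, centred and uniformly sub-exponential. With $G=\sum_l\alpha_lf_lf_l'$, we have
$$W_{j1}=\sum_{t,u}G_{tu}(\nu'e_t)(\psi_j'e_u),\qquad\sum_{t,u}G_{tu}^2=A_0,\qquad|G_{tt}|\le C/h.$$
Since $\nu'\psi_j=0$, all cross terms in the second moment vanish, and
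$$EW_{j1}^2=\|\psi_j\|^2\sum_{t\ne u}G_{tu}^2+\sum_tG_{tt}^2\,E[(\nu'e_t)^2(\psi_j'e_t)^2]\le A_0+C/h.$$
Sub-exponentiality gives $Ee^{\lambda W_{j1}}\le1+\lambda^2EW_{j1}^2/2+C|\lambda|^3$ near $\lambda=0$. So there is a fixed $\lambda_0>0$ such that, for large $n$,
$$Ee^{\lambda W_{j1}}\le\exp\{(1+\delta)A_0\lambda^2/2\},\qquad|\lambda|\le\lambda_0.$$
The value $\lambda=\sqrt{2\ln p/(A_0N)}$ is at most $\omega A_1/(2A_0R_0)$, which is below $\lambda_0$ for large $R_0$. Chernoff's bound then gives
$$P\Big(\Big|\sum_mW_{jm}\Big|>(1+\delta)b_N\Big)\le2p^{-1-\delta}.\tag{19}$$

If the shocks are Gaussian, the sequences $(\psi_j'e_t)$ and $(\nu'e_t)$ are independent. Given the latter, $\sum_mW_{jm}$ is centred normal with variance at most $\sum_{m,l}\alpha_l^2E_{ml}^2$. On the second event in (18), the bound (19) then holds conditionally for any $R_0>0$.

In either case, outside an event of probability $C/N+3p^{-\delta}$, both (18) and
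$$\max_{1\le j\le p}|T(x_j)|\le(1+2\delta)b_N\tag{20}$$
hold.

*Step 3: the residual.* Let $\|b\|_1\le R$ and $w_t=y_t-b_0-x_t'b$. The choice of $N$ gives $Rb_N\le\omega A_1N/2$. By linearity, (18) and (20),
$$T(w)\ge T(y)-R\max_j|T(x_j)|\ge\tfrac12(1-4\delta)\,\omega A_1N.$$
On the other hand, the Cauchy–Schwarz inequality, Lemma A2(1) and (18) give
$$T(w)^2\le\frac{\pi^2}{h^2}\Big(\sum_{m,l}l^2\alpha_l^2E_{ml}^2\Big)\sum_{t=1}^nw_t^2\le\frac{(1+\delta)\pi^2A_2N}{h^2}\sum_{t=1}^nw_t^2.$$
Uniformly in $R$, we have $Nh^2\sim n^2/N\sim n^2\omega^2A_1^2/(8A_0R^2\ln p)$. Therefore
$$\mathrm{RSS}(R)\ge(1-o(1))\,\frac{(1-4\delta)^2}{1+\delta}\cdot\frac{A_1^4}{\pi^2A_0A_2}\cdot\frac{\omega^4n^2}{32R^2\ln p}.\tag{21}$$
The middle factor is at least $1-\delta$ by Lemma A3.

*Step 4: all radii at once.* Apply (21) at the $O(\ln n)$ radii $R_0(1+\delta)^i$, $i\ge0$, that do not exceed $2a_0R_n^*$. Since $N$ grows geometrically along this grid, the failure probabilities sum to $O(1/\ln p+p^{-\delta}\ln n)=o(1)$. The function $\mathrm{RSS}$ is nonincreasing, so rounding any $R\in[R_0,a_0R_n^*]$ up to the grid loses at most a factor $(1+\delta)^2$. Taking $\delta$ small in terms of $\varepsilon$ proves (9). ∎

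**Proof of Proposition 3.** All series start at zero. Under both hypotheses $\Delta y_t=\omega\eta_t$, where $(\eta_t)_{t\in\mathbb Z}$ is i.i.d. standard normal. Let $\mathsf L$ be the lag operator. We use the fact that a centred Gaussian vector $X$ with covariance $\Gamma$ satisfies
$$\operatorname{Var}\|X\|^2\big/(E\|X\|^2)^2\le2\lambda_{\max}(\Gamma)/\operatorname{tr}\Gamma.\tag{22}$$

*Parts (i) and (ii).* Write $R=R_n$. Choose $\lambda>2/\liminf\Lambda_n$, with $\lambda<2$ in (i) and $\lambda<1/10$ in (ii). Put
$$\theta=\frac{4\lambda R^2\ln p}{\omega^2n},\qquad\rho=1-\theta.$$
Then $\theta\to0$ and $n\theta\to\infty$. Define the stationary processes
$$g_t=\frac{\theta^2}{(1-\rho\mathsf L)(1-\rho\mathsf L^{-1})}\,\eta_t,\qquad v_t=\frac{\rho(1-\mathsf L^{-1})}{(1-\rho\mathsf L)(1-\rho\mathsf L^{-1})}\,\eta_t.$$
Their common denominator equals $\theta^2+\rho(1-\mathsf L)(1-\mathsf L^{-1})$, so $\eta_t-g_t=\Delta v_t$. The autocovariances of an AR(2) process with double root $\rho$ give
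$$Eg_t^2=\frac{\theta(1+\rho^2)}{(1+\rho)^3}\sim\frac\theta4,\qquad Ev_t^2=\frac{2\rho^2}{\theta(1+\rho)^3}\sim\frac1{4\theta}.$$
The squared gains of $g$ and $v$ are at most $1$ and $1/(4\theta^2)$ respectively.

Apply Lemma A4 with $p'=p$, $\vartheta=\theta$, $s=\lceil n\theta\rceil$ and $\mu=(\omega/R)(g_1,\dots,g_n)'$. By (22), $\|\mu\|^2=(1+o_p(1))\lambda\ln p$. In (i) we have $\ln s=o(\ln p)$, so case (a) applies. In (ii) we have $s\le n\le p^{1/5}$, so case (b) applies.

Let the regressors have increments $Z^0$ under the null and $Z$ under the alternative. The null law belongs to $\mathcal H_0$, and the total variation distance between the two laws vanishes.

It remains to check each component of the mixture. Condition on $\mathcal S$ and $(J_i)$, so that the increments form a stationary Gaussian process. Put $\beta_{J_i}=R/s$ for $i\in\mathcal S$, and set the other coefficients to zero. Then $\|\beta\|_1=R$. By (12), equation (1) holds with the stationary error
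$$z_t=\omega v_t-Rw_t/\sqrt s.$$
Since $R^2/s=O(1/\ln p)$,
$$Ez_t^2\sim\frac{\omega^2}{4\theta}=\frac{2\sigma_n^2}{\lambda\Lambda_n},$$
so $Ez_t^2\le\sigma_n^2$ for large $n$. The squared gain of $z$ is $O(\theta^{-2})$, so the ratio in (22) is $O(1/(n\theta))$. Hence $n^{-1}\sum_tz_t^2=(1+o_p(1))Ez_t^2$. The law of $z$ is the same in all components, and each component lies in $\mathcal H_1(R_n,\sigma_n)$.

*Part (iii).* Put $\theta=(\ln p/n)^{1/(2r+1)}$ and $\rho=1-\theta$, so that $\theta^{-r}=R_n^*$. Now let $g_t=\theta\sum_{i\ge0}\rho^i\eta_{t-i}$. There is a constant $C_r$ with $\theta\sum_i(1+i)^r\rho^i\le C_r\theta^{-r}$. Set $R=\omega\max(4,2C_r)R_n^*$.

Under both hypotheses, let $x_{p-1,t}$ be an independent standard Gaussian random walk, and let
$$\Delta x_{pt}=\Delta x_{p-1,t}+(\omega/R)(\eta_t-g_t).$$
The filter producing $\eta_t-g_t$ vanishes at frequency zero. The pair is thus cointegrated and has no long-run loading on $\eta$. The weighted sum in (3) for $x_p$ is at most $1+(\omega/R)(1+C_r\theta^{-r})$, which is at most 2 for large $n$. When the other $p-2$ regressors have increments $Z^0$, the law belongs to $\mathcal H_0$, with $\omega_{y\cdot x}=\omega$.

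Under the alternative, give those regressors the increments $Z$, built with $p'=p-2$, $\vartheta=1$, $s=n$ and $\mu=(\omega/R)(g_1,\dots,g_n)'$. Here $Eg_t^2\sim\theta/2$ and the gain of $g$ is at most one. By (22), with probability tending to one,
$$\|\mu\|^2\le\omega^2n\theta/R^2\le n\theta^{2r+1}/16=(\ln p)/16.$$
Lemma A4(b) applies. The pair $(x_{p-1},x_p)$ is the same function of $\eta$ and of independent noise under both hypotheses. The total variation distance between the two laws of the data therefore vanishes.

Put $\beta_{J_i}=R/n$ for $i\in\mathcal S$, $\beta_p=R$ and $\beta_{p-1}=-R$, with the other coefficients zero. Then $\|\beta\|_1=3R$. By (12),
$$\beta'\Delta x_t=\omega g_t+R\,\Delta w_t/\sqrt n+\omega(\eta_t-g_t)=\Delta y_t+R\,\Delta w_t/\sqrt n.$$
So (1) holds with $z_t=-Rw_t/\sqrt n$. This is Gaussian white noise with variance $R^2/(4n)\to0$. The claim follows with $a_1=3\omega\max(4,2C_r)$. ∎

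**Proof of Corollary 1.** The testing statements in (i) follow from Propositions 2 and 3(i). Proposition 2(i) also gives the lower bound on $\mathrm{RSS}(R_n)$.

For the upper bound, fix $\varepsilon>0$ and choose $\sigma_n$ so that $\Lambda_n=1+\varepsilon$. The event $\mathrm{RSS}(R_n)\le(1+\varepsilon)n\sigma_n^2$ has probability tending to one under the mixture of Proposition 3(i). It therefore has probability tending to one under the independent random walks. On this event $\hat\Lambda_n(R_n)\le(1+\varepsilon)^2$.

In (ii) the displayed minimum diverges. If $R_n$ is a small enough multiple of it, Proposition 2 applies with $\varepsilon=1/2$. Suppose instead that $R_n$ is at least a large multiple of it. Along subsequences with $R_n\ge a_1R_n^*$, Proposition 3(iii) applies. Along the remaining ones, $R_n^2\ln p=o(n)$ and $\liminf\Lambda_n>20$, so Proposition 3(ii) applies. ∎
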